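# ONE CONTROLLER FOR EVERY SMOOTHNESS CLASS: OPTIMAL SIEVE ADAPTATION IN ONLINE NONLINEAR CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether one online controller for unknown nonlinear systems can match controllers that are told how complex the system is. We prove that it can, up to logarithmic factors, when the optimal policy is stable and its action is a nondegenerate minimizer in the Bellman equation. Given a sequence of linear policy spaces with dimensions $d_k$ and unknown approximation errors $\Delta_k$, our controller has regret $\widetilde O(\min_k\{N\Delta_k^2+\sqrt{d_kN}\})$ on a single trajectory of length $N$. It is given no model class, stabilizing gain or noise covariance, and no excitation condition is assumed. Without knowing $s$, it attains regret $\widetilde O(N^{(2s+d_x)/(4s+d_x)})$ for $(s+1)$-smooth dynamics and for $s$-smooth control-affine dynamics. We show that these rates are minimax. The same controller has regret $\widetilde O(\sqrt N)$ on linear quadratic systems. We also find where adaptation stops being free: the dimension of a policy space enters the regret through its square root, but the logarithm of the number of competing spaces must enter linearly.

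## 1 INTRODUCTION

We consider a controller that must learn, without resets, to operate the system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad 0\le t<N. \tag{1}$$

Here $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, the disturbances $w_t\sim\mathcal N(0,\Sigma)$ are independent, and both $f$ and $\Sigma$ are unknown. Anonymous (2026) proposed treating such systems with a single sieve-based algorithm. In their experiments, a generic sieve performs about as well as methods designed for the model at hand. We ask whether this observation can be a theorem: *does one controller attain, on every smoothness class, the regret of the best controller built for that class?* Earlier results leave three gaps.

**(i) Complexity is an input.** Anonymous (2026) choose the sieve dimension from a known smoothness index or Fourier decay rate. Muehlebach et al. (2026) obtain regret of order $N\epsilon^2+d_u\log m(\epsilon)/\epsilon^2$ for a given model class with packing number $m(\epsilon)$ and a user-chosen $\epsilon$. Kakade et al. (2020) require a feature map, and Wang et al. (2025) require a parametric family. Hu & Simchi-Levi (2026) determine episodic minimax rates for a known Sobolev kernel.

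**(ii) Excitation or stability is assumed.** The general bounds of Anonymous (2026) and Muehlebach et al. (2026) assume persistent excitation and a Bellman-type inequality for the learned policies. The former also counts regret only after stabilization. Simchowitz & Foster (2020) start from a stabilizing gain.

**(iii) Adaptation usually has a price.** A rich class needs more exploration than a simple class can afford. For this reason, adaptation to unknown smoothness is impossible in general continuum-armed bandits (Locatelli & Carpentier, 2018; Hadiji, 2019) and contextual bandits (Gur et al., 2022). For nested linear contextual bandits, Foster et al. (2019) obtain $\widetilde O(N^{2/3}d^{1/3})$ or $\widetilde O(N^{3/4}+\sqrt{dN})$, whereas the rate for known $d$ is $\sqrt{dN}$.

We close these gaps for systems with a nondegenerate optimal action. Our contributions are the following.

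- We introduce Audited Sieve Control (`ASC`) and prove a regret oracle inequality for it (Theorem 1). The bound includes the cost of stabilization and is measured against the unconstrained optimal policy. Only that policy, and not $f$, needs to be well approximated.
- We determine the minimax regret for Hölder dynamics, both general and control-affine. One instance of `ASC` attains all of these rates (Theorem 2).
- We prove that the price Theorem 1 charges for choosing among many spaces is unavoidable (Theorem 3).

Appendix A.2 discusses further work and credits the tools we use.

## 2 PRELIMINARIES

Write $z=(x,u)$, $\langle z\rangle=1+|z|$ and $P\phi(x,u)=\mathbb E\,\phi(f(x,u)+w)$. The controller knows $N$, the stage cost $c$ and a constant $C_0\ge2$.

A measurable policy $\pi$ is *stable* if $|\pi(x)|\le C_0\langle x\rangle$ and there is a norm, with $C_0^{-1}|x|\le\|x\|\le C_0|x|$, such that

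$$\|f(x,\pi(x))\|\le(1-C_0^{-1})\|x\|+C_0\quad\text{for all }x.$$

**Assumption 1.**

(a) We have $|x_0|\le C_0$, $C_0^{-1}I\preceq\Sigma\preceq C_0I$, $|f(x,0)|\le C_0\langle x\rangle$ and $0\le c(z)\le C_0\langle z\rangle^2$. The map $f(x,\cdot)$ is $C_0$-Lipschitz.

(b) Each $\phi\in\{f,c\}$ is $C^2$ in $u$, with $\|\partial_u^2\phi(z)\|\le C_0\langle z\rangle^2$ and $|\phi(z)-\phi(z')|\le C_0(\langle z\rangle+\langle z'\rangle)|z-z'|$.

(c) Some unknown linear policy is stable.

**Assumption 2.** There exist $\rho\in\mathbb R$, a measurable $h$ with $|h(x)|\le C_0\langle x\rangle^2$, and a stable policy $\pi^*$, such that the Bellman residual

$$D(x,u):=c(x,u)+Ph(x,u)-h(x)-\rho$$

satisfies

$$D(x,\pi^*(x))=0,\qquad D(x,u)\ge C_0^{-1}\min\{|u-\pi^*(x)|^2,1\}. \tag{2}$$

Moreover, $D(x,\cdot)$ is convex within distance $C_0^{-1}\langle x\rangle^{-4}$ of $\pi^*(x)$.

**Remark 1.** Assumption 1(c) relaxes the stabilizability condition of Anonymous (2026). Condition (2) is an average-cost version of the curvature imposed in their two nonlinear examples. It concerns only the true system, and it allows $D(x,\cdot)$ to have other local minima. The local convexity follows from (2), after enlarging $C_0$, if the third $u$-derivatives of $f$ and $c$ are $O(\langle z\rangle^2)$. Appendix D verifies both assumptions for LQR and for a family of nonlinear systems that may be open-loop unstable.

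We define the regret and record its telescoped form:

$$\mathrm{Reg}_N:=\mathbb E\sum_{t<N}c(x_t,u_t)-N\rho=\mathbb E\sum_{t<N}D(x_t,u_t)+h(x_0)-\mathbb Eh(x_N). \tag{3}$$

For coercive costs, our upper bounds also hold against the optimal finite-horizon controller (Appendix D.3).

**`ASC` at a glance.** The controller keeps a coarse table of observed transitions. The table yields a rough policy $\pi_0$ and a set $\mathcal G$ of states at which $\pi_0$ is certified. The following episode is repeated; Appendix B.1 gives the formal version.

1. `Recover`: switch among linear gains until the state is of moderate size.
2. `Improve`: set $\pi=\pi_0$. While the state stays in $\mathcal G$, alternate two operations.
   - *Audit.* Use a small dither to estimate how suboptimal $\pi$ is.
   - *Step.* Use a dither variance proportional to that estimate, and move $\pi$ toward a policy chosen from the sieve.
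3. `Explore`: follow $\pi_0$ in an attempt to add a transition to the table.

## 3 THEORETICAL RESULTS

A *sieve* is a finite family of linear spaces $\Pi_k$ of locally bounded measurable maps $\mathbb R^{d_x}\to\mathbb R^{d_u}$, with weights $L_k\ge1$ satisfying $\sum_ke^{-L_k}\le1$. The spaces need not be nested and may depend on $N$. Set

$$d_k=\dim\Pi_k,\qquad \Delta_k=\inf_{p\in\Pi_k}\ \sup_{|x|\le(\log N)^3}|p(x)-\pi^*(x)|.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every sieve and every $N\ge3$, `ASC` satisfies*

$$\mathrm{Reg}_N\le C(\log N)^{C'(d_x+d_u)}\min_k\Big\{N\Delta_k^2+\sqrt{NL_k(d_k+L_k)}\Big\}. \tag{4}$$

*Here $C$ depends only on $(C_0,d_x,d_u)$, and $C'$ is an absolute constant.*

The proof is in Appendix C.1. For a sequence indexed by $0\le k\le N$, take $L_k=2\log(k+2)$. Then (4) reads $\widetilde O(\min_k\{N\Delta_k^2+\sqrt{(d_k+1)N}\})$.

**Remark 2.** The following calculation explains the result. Using $n$ dithers of variance $\sigma^2$ costs $n\sigma^2$. It allows $d$ coefficients to be *estimated* with squared error $d/(n\sigma^2)$. A controller that knows $d$ therefore takes $\sigma^2=\sqrt{d/n}$ and reaches error $\sqrt{d/n}$.

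An error spread over $d$ coefficients can be *detected* at the smaller level $\sqrt d/(n\sigma^2)$. With $\sigma^2=n^{-1/2}$, this level is $\sqrt{d/n}$ for every $d$ at once. So the exploration budget of the simplest model suffices to notice when a richer model would do better. Extra exploration is then paid for by the error that has been detected.

We next specialize to smoothness classes. For $s\ge1$, let $\mathcal H^s$ consist of the maps with $\lfloor s\rfloor$ continuous derivatives whose Hölder $C^s$ norm on the ball of radius $R$ is at most $C_1R^{C_1}$, for all $R\ge1$. Among systems satisfying Assumptions 1 and 2 with $c\in\mathcal H^{s+1}$, define

$$\mathcal S_s^{\rm gen}=\{f\in\mathcal H^{s+1}\},\qquad \mathcal S_s^{\rm aff}=\{f(x,u)=A(x)+B(x)u:\ A,B\in\mathcal H^s\}.$$

The *polynomial sieve* takes $\Pi_k$ to be the polynomial maps of degree at most $k$, for $0\le k\le N$, with $L_k=2\log(k+2)$.

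**Theorem 2.** *Let $s\ge1$, and let $\mathcal S$ be either $\mathcal S_s^{\rm gen}$ or $\mathcal S_s^{\rm aff}$.*

*(a) `ASC` with the polynomial sieve, which uses neither $s$ nor $C_1$, satisfies*

$$\sup_{\mathcal S}\mathrm{Reg}_N=\widetilde O\big(N^{(2s+d_x)/(4s+d_x)}\big).$$

*(b) Suppose $C_0$ and $C_1$ exceed thresholds depending only on the dimensions. Then every controller satisfies*

$$\sup_{\mathcal S}\mathrm{Reg}_N=\Omega\big(N^{(2s+d_x)/(4s+d_x)}\big).$$

*This holds for one fixed quadratic cost, even if $\mathcal S$, $\Sigma$ and a stabilizing gain are known.*

The proof is in Appendix C.2. The power of $N$ does not involve $d_u$, although $f$ is an unknown function of $d_x+d_u$ variables. Appendix D shows that the same controller has regret $\widetilde O(\sqrt N)$ for LQR and for analytic Fourier dynamics.

When there are exponentially many spaces, as in variable selection, (4) charges $L_k\sqrt N$ rather than $\sqrt{L_kN}$. This cannot be avoided.

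**Theorem 3.** *Fix $d_x\ge13$ and $0<\alpha\le1/8$. Let $N$ be large, $L=N^\alpha$, $J=\lceil e^L\rceil$ and $\sqrt N\le R\le N^{1/2+\alpha/3}$. There are systems $f_0,\dots,f_J$, satisfying Assumptions 1 and 2 with a common cost and a constant $C_0$ independent of $N$, with the following properties.*

*(a) The optimal policy of $f_0$ is zero. For $j\ge1$, a one-dimensional space $\Pi_j$ satisfies $N\Delta_j^2\le1$ for the system $f_j$.*

*(b) Every controller with regret at most $R$ on $f_0$ has regret $\Omega(LN/R)$ on some $f_j$.*

The proof is in Appendix C.3. Take $\Pi_0=\{0\}$, $L_0=1$ and $L_j=1+\log J$. Theorem 1 gives $\widetilde O(\sqrt N)$ on $f_0$ and $\widetilde O(L\sqrt N)$ on the other systems. By Theorem 3, the first guarantee forces the second, up to logarithms.

**Remark 3.** These results concern rates. The constants and logarithmic powers are very large, and `ASC` searches over nets, so we make no claim of practical efficiency. The bound (4) is never below $\sqrt N$. It therefore does not recover the logarithmic regret available under extra identifiability conditions (Wang et al., 2025).

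## A NOTATION AND LITERATURE

### A.1 Notation

The constant $C$ may change between occurrences. Unless stated otherwise, it depends only on $(C_0,d_x,d_u)$. We assume that $N$ exceeds a threshold with the same dependence. Below this threshold `ASC` plays $u=0$, and (4) is trivial. Set

$$\ell=\log N,\qquad\Lambda=\ell^{20},\qquad\delta=\Lambda^{-4},\qquad\tau=\lceil\ell^2\rceil,$$

$$\mathbb B=\{x:|x|\le\ell^3\},\qquad\kappa_k=L_k(d_k+L_k).$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(N^{-a})$ for every $a$, uniformly over systems and sieves. For a policy $\pi$, write $D_\pi(x)=D(x,\pi(x))$, $c_\pi(x)=c(x,\pi(x))$ and $P_\pi\phi(x)=P\phi(x,\pi(x))$.

If $|\phi|\le\langle\cdot\rangle^2$, differentiating the Gaussian density shows that each derivative of $y\mapsto\mathbb E\phi(y+w)$ is $O(\langle y\rangle^2)$. Hence

$$\|\partial_u^2D(x,u)\|\le C\langle x\rangle^4\quad\text{when }|u-\pi^*(x)|\le1. \tag{5}$$

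Consequently, for $x\in\mathbb B$ and $|u-\pi^*(x)|\le2/\Lambda$,

$$0\preceq\partial_u^2D(x,u)\preceq\Lambda I,\qquad \Lambda^{-1}|u-\pi^*(x)|^2\le D(x,u)\le\tfrac\Lambda2|u-\pi^*(x)|^2. \tag{6}$$

### A.2 Related work

The closest idea is due to Foster et al. (2019), who use a U-statistic with $\sqrt d$ sample complexity to decide when to enlarge a bandit model. The gap between detection and estimation is classical (Baraud, 2002). We use such a statistic to set the dither amplitude, and show that under (2) this removes every polynomial price of adaptation.

For known complexity, the trade-off in (4) has the same shape as that of Muehlebach et al. (2026). The exponent for $s=1$ appears in contextual pricing (Chen & Gallego, 2021). Wang et al. (2026) study growth conditions in policy learning. Theorem 3 is analogous to the contextual bandit lower bound of Marinov & Zimmert (2021).

`Recover` is switching by falsification (Fu & Barmish, 1986; Li et al., 2023). The table follows R-max and its metric and self-aware relatives (Brafman & Tennenholtz, 2002; Kakade et al., 2003; Li et al., 2008). The step combines one-point gradient estimates (Flaxman et al., 2005), conservative policy updates (Kakade & Langford, 2002) and weighted penalties (Barron et al., 1999).

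## B AUXILIARY RESULTS

### B.1 Formal version of `ASC`

The controller repeats `Recover`, `Improve` and `Explore` until time $N$. Only the table is kept between episodes.

#### B.1.1 `Recover`

Let $K_1,\dots,K_{J_0}$ be a $1/(2C_0^4)$-net of $\{K:\|K\|_{\rm op}\le C_0\}$. Choose $\tau_0$ with $C_0^2(1-1/(2C_0))^{\tau_0}\le1/2$.

Start with $j=1$ and $\varrho=\ell^2/4$. While the current state satisfies $|x|>\ell^2$, apply $K_j$ for a window of $\tau_0$ steps, ending at $x'$. If $|x'|>|x|/2+\varrho$, advance $j$ cyclically. Double $\varrho$ whenever $j$ returns to $1$.

#### B.1.2 The table and `Explore`

Partition $\mathcal X=[-\ell^4,\ell^4]^{d_x}$ and $\mathcal U=[-\ell^5,\ell^5]^{d_u}$ into cubes of diameter at most $\Lambda^{-39}$. A *cell* is the product of a state cube and an action cube. There are $Z\le(C\Lambda^{40})^{d_x+d_u}$ cells.

A cell is *known* once $m_0=\lceil Z^2\Lambda^{80}\rceil$ successor states have been stored for it. For $z$ in a known cell, let $\widehat P\phi(z)$ be the average of $\phi$ over those successors, and let $\widehat c(z)$ be the cost at the cell's center.

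Put $\lambda=\Lambda^{-13}$, $\gamma=1-\lambda$ and $M=\Lambda^{14}$. Solve

$$\widehat Q(z)=\begin{cases}\widehat c(z)+\gamma\widehat P\widehat V(z),&z\text{ known},\\0,&z\text{ unknown},\end{cases}\qquad \widehat V(x)=\begin{cases}\min_{u\in\mathcal U}\widehat Q(x,u),&x\in\mathcal X,\\M,&x\notin\mathcal X.\end{cases}$$

This system is a contraction, and $0\le\widehat V\le M$ because $\widehat c\le\Lambda$. Let $\pi_0(x)$ be the center of the first minimizing action cube.

Define $\widehat U$ as follows. It is $0$ outside $\mathcal X$, it is $1$ where $(x,\pi_0(x))$ is unknown, and $\widehat U(x)=\gamma\widehat P\widehat U(x,\pi_0(x))$ elsewhere. The certified set is

$$\mathcal G=\{x\in\mathbb B:\widehat U(x)\le3\Lambda^{-25}\}.$$

`Explore` follows $\pi_0$ for at most $\lceil\Lambda^{14}\rceil$ steps, and stops if the state is outside $\mathcal X$. If it plays a pair in an unknown cell, it stores the successor and stops.

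#### B.1.3 `Improve`

This procedure exits as soon as the current state is outside $\mathcal G$. It starts from $\pi=\pi_0$ and runs in rounds. Round $i\ge0$ uses $n=\lceil\nu_i\rceil$, where $\nu_i=(1+\Lambda^{-3})^i$.

A *probe of amplitude $\sigma$* follows $\pi$ for $\tau$ steps and arrives at a state $X$. It then applies $\pi(X)+\sigma\zeta$, with $\zeta$ uniform on the unit sphere, and follows $\pi$ for $\tau$ more steps. If $S$ is the total cost of the last $\tau+1$ steps, the probe returns $X$ and

$$Y=\sigma^{-1}\min\{d_uS,\Lambda\}\,\zeta\,\mathbf 1_{\mathbb B}(X).$$

*Audit.* Make $n$ probes $(X_a,Y_a)$ with $\sigma_1^2=\delta^2n^{-1/2}$. For each input coordinate $j$, let $\mathsf P^{kj}$ be the orthogonal projector onto

$$\{(v_j(X_a)\mathbf 1_{\mathbb B}(X_a))_{a\le n}:\ v\in\Pi_k+\mathbb R\pi\}.$$

Compute

$$T_k=\frac1n\sum_j\sum_{a\ne b}\mathsf P^{kj}_{ab}Y_{aj}Y_{bj},\qquad t_k=\Lambda^{11}\sqrt{\kappa_k/n},\qquad\widehat E=\max_k(T_k-t_k).$$

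*Step.* Make $n$ new probes with

$$\sigma_2^2=\delta^2\min\{1,\max\{\widehat E,n^{-1/2}\}\}.$$

Let $\mathcal N_k$ be a fixed $N^{-1}$-net of $\{p\in\Pi_k:\sup_{\mathbb B}|p|\le\ell^4\}$ in the supremum norm on $\mathbb B$. The volume bound allows $|\mathcal N_k|\le N^{2d_k}$. For $p\in\mathcal N_k$, put $v_p=(\pi-p)\mathbf 1_{\mathbb B}/(12\Lambda)$ and

$$\mathrm{score}(k,p)=\frac2n\sum_a\big(Y_a\cdot v_p(X_a)-|v_p(X_a)|^2\big)-\mathrm{pen}_k,\qquad\mathrm{pen}_k=\frac{\Lambda^3(d_k+L_k)}{n\sigma_2^2}.$$

Let $\widehat v=v_p$ for a pair of largest score, or $\widehat v=0$ if no score is positive. The next policy $\pi'(x)$ is the projection of $\pi(x)-\widehat v(x)/\Lambda$ onto the ball of radius $\delta$ about $\pi_0(x)$.

### B.2 Stability and mixing

Let $\bar w=1+\max_{t<N}|w_t|$. The event $\{\bar w>\ell\}$ has negligible probability.

**Lemma 1.** *Under `ASC`, all states and inputs have norm at most $C\ell^5\bar w^C$. If $\bar w\le\ell$, they have norm at most $C\ell^5$, and each call of `Recover` lasts at most $\ell$ steps.*

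*Proof.* Outside `Recover`, the controller acts only at pairs of norm at most $C\ell^5$. So each call starts with $|x|\le C\ell^5+\bar w$.

The net point nearest to the gain in Assumption 1(c) satisfies the stability inequality with factor $1-1/(2C_0)$. Its windows therefore obey $|x'|\le|x|/2+C\bar w$, and it is never abandoned once $\varrho\ge C\bar w$. Hence a call has at most $C+C\log\bar w$ switches, and $\varrho\le\bar\varrho:=C(\ell^2+\bar w)$.

A window without a switch does not increase $\max\{|x|,2\bar\varrho\}$. Within any window, this quantity grows by at most a factor $C$. This proves the first claim. If $\bar w\le\ell$, there are fewer than $J_0$ switches, and every other window multiplies $|x|$ by at most $3/4$. □

Call a control law, possibly randomized and history dependent, *close* if $|u_t-\pi^*(x_t)|\le3\delta$ at all times.

**Lemma 2.** *Let $q=1-1/C_0$.*

*(a) Under a close law, $|x_t|\le C\big(q^t|x_0|+1+\sum_{j<t}q^{t-1-j}|w_j|\big)$.*

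*(b) A close stationary policy $\pi$ has an invariant law $\mu_\pi$. For $|\phi|\le\langle\cdot\rangle^2$, we have $|P_\pi^t\phi(x)-\mu_\pi\phi|\le Ce^{-t/C}\langle x\rangle^2$.*

*(c) Let $\pi$ be close and stationary, and let $0\le\phi\le1$. Under any close law started in $\mathbb B$,*

$$\mathbb E\phi(x_\tau)\le(1+\Lambda^{-3})\mu_\pi\phi+\mathrm{negl}.$$

*The same bound holds for $\mu_{\pi'}\phi$ whenever $\pi'$ is close and stationary.*

*Proof.* Part (a) follows from the stability of $\pi^*$ and the Lipschitz dependence of $f$ on $u$.

For (b), we use Harris' theorem (Hairer & Mattingly, 2011). Suppose that $P_\pi\mathcal V\le q'\mathcal V+K$ with $q'<1$, and that $P_\pi$ has a uniform minorization on $\{\mathcal V\le K'\}$ for some $K'>2K/(1-q')$. The theorem then gives geometric convergence in the $(1+\mathcal V)$-weighted supremum norm, with constants depending only on these data. Take $\mathcal V=\|x\|^2$. Stability gives the drift, and the Gaussian density gives the minorization.

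For (c), condition on the law's internal randomness. The log-likelihood ratio of $(x_1,\dots,x_\tau)$ relative to $\pi$ is

$$\sum_{t<\tau}\big(a_t\cdot\Sigma^{-1/2}w_t+|a_t|^2/2\big),$$

with $a_t$ predictable and $|a_t|\le C\delta$. It exceeds $\ell^3\delta$ with negligible probability, and $e^{\ell^3\delta}\le1+\Lambda^{-3}$. Apply (b) to $\pi$, and for the last claim also to $\pi'$. □

### B.3 The certified rough policy

Call the table *accurate* if $|\widehat P\phi(z)-P\phi(z)|\le\Lambda^{-38}$ for every known $z$ and every $\phi$ with values in $[0,1]$ that is constant on each state cube and on $\mathcal X^c$.

**Lemma 3.** *Except with negligible probability, the table is accurate at all times. Whenever it is accurate:*

*(a) `Explore`, started in $\mathbb B\setminus\mathcal G$, stores a sample with probability at least $\Lambda^{-25}$;*

*(b) $|\pi_0-\pi^*|\le\delta/\Lambda$ on $\mathcal G$.*

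*Proof.* **Step 1: accuracy.** Transition laws within a cell differ by at most $C\ell^5\Lambda^{-39}$ in total variation. The decision to store a successor is made before the successor is observed. So by Azuma's inequality, except with negligible probability, each empirical frequency in each known cell is within $\ell/\sqrt{m_0}$ of the average of its conditional probabilities. Summing over at most $Z+1$ target sets proves accuracy.

Now fix an accurate table, and put $\epsilon=2\Lambda^{-24}$. Then

$$|\widehat Q-c-\gamma P\widehat V|\le\epsilon\quad\text{on known cells}. \tag{7}$$

**Step 2: proof of (a).** Under $\pi_0$, let $\theta$ be the first time at which $x_t\notin\mathcal X$ or $(x_t,\pi_0(x_t))$ is unknown. The function $U(x)=\mathbb E_x[\gamma^\theta;\,x_\theta\in\mathcal X]$ solves the equation defining $\widehat U$, with $P$ in place of $\widehat P$. Hence $|U-\widehat U|\le\Lambda^{-38}/\lambda=\Lambda^{-25}$.

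On $\mathbb B\setminus\mathcal G$ we have $U\ge2\Lambda^{-25}$. The success probability is therefore at least $U-\gamma^{\Lambda^{14}}\ge\Lambda^{-25}$. On $\mathcal G$ we have $U\le4\Lambda^{-25}$ and $\theta\ge1$.

**Step 3: the discounted residual.** Normalize $\mu_{\pi^*}h=0$, and put

$$V=\sum_{t\ge0}\gamma^tP_{\pi^*}^tc_{\pi^*},\qquad\varphi=\sum_{t\ge0}\gamma^tP_{\pi^*}^th.$$

Lemma 2 gives $0\le V\le C\langle x\rangle^2/\lambda$ and $|\varphi|\le C\langle x\rangle^2$. Substituting $c_{\pi^*}=\rho+h-P_{\pi^*}h$ gives $\gamma V=\gamma\rho/\lambda+h-\lambda\varphi$. Since $D_\gamma:=c+\gamma PV-V$ vanishes at $u=\pi^*(x)$,

$$D_\gamma(x,u)=D(x,u)-\lambda\,[P\varphi(x,u)-P\varphi(x,\pi^*(x))].$$

On $\mathcal X\times\mathcal U$, the bracket has magnitude at most $C\ell^{10}\min\{1,|u-\pi^*(x)|\}$. By (2), this is at most $\Lambda\sqrt{D(x,u)}$. Thus

$$D_\gamma\ge D/2-\lambda^2\Lambda^2\quad\text{on }\mathcal X\times\mathcal U. \tag{8}$$

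**Step 4: proof of (b).** We have $\pi^*(\mathcal X)\subseteq\mathcal U$, and $\widehat Q=0$ on unknown cells. So (7) gives

$$\widehat V\le c_{\pi^*}+\gamma P_{\pi^*}\widehat V+\epsilon+M\mathbf 1_{\mathcal X^c}.$$

Iterating and using Lemma 2(a) yields $\widehat V\le V+\epsilon/\lambda+\mathrm{negl}$ on $\mathbb B$.

At a known pair $(x,\pi_0(x))$, (7) also gives $D_\gamma\le\epsilon+\gamma P(V-\widehat V)-(V-\widehat V)$. Start $\pi_0$ from $x\in\mathcal G$, sum this inequality up to $\theta$, and apply (8):

$$\tfrac12D_{\pi_0}(x)-\lambda\Lambda^2\le(\widehat V-V)(x)+\epsilon/\lambda+\mathbb E_x[\gamma^\theta(V-\widehat V)(x_\theta)].$$

The state $x_\theta$ is the successor of a pair in $\mathcal X\times\mathcal U$, so $\{|x_\theta|>\ell^6\}$ contributes negligibly. Otherwise $V(x_\theta)\le M$, and hence $(V-\widehat V)(x_\theta)\le M\mathbf 1_{\mathcal X}(x_\theta)$. The last expectation is thus at most $MU(x)+\mathrm{negl}$.

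Altogether $D_{\pi_0}(x)\le20\Lambda^{-11}$. By (2), $|\pi_0(x)-\pi^*(x)|\le\Lambda^{-5}=\delta/\Lambda$. □

### B.4 One round of `Improve`

In this subsection we analyze an *ideal run*. In it, $|\pi_0-\pi^*|\le\delta/\Lambda$ on all of $\mathbb R^{d_x}$, and the exit rule is removed. All iterates then satisfy $|\pi-\pi^*|\le2\delta$, and the whole run is close.

For the current policy $\pi$, define

$$\mathcal E=\mathcal E(\pi)=\int_{\mathbb B}D_\pi\,d\mu_\pi\le1,\qquad g(x)=\nabla_uD(x,\pi(x))\mathbf 1_{\mathbb B}(x).$$

Norms and inner products of functions are taken in $L^2(\mu_\pi)$. A subscript $n$ denotes their empirical versions. Applying (6) to $0\le D(x,\pi(x)-g(x)/\Lambda)$ gives

$$|g|^2\le2\Lambda D_\pi. \tag{9}$$

**Lemma 4.** *For a probe with $N^{-1}\le\sigma\le\delta$, the function $m(x)=\mathbb E[Y\mid X=x]$ satisfies*

$$|m|\le1,\qquad\|m-g\|^2\le\Lambda^{-7}\mathcal E+\Lambda^2\sigma^2.$$

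*Proof.* Both $m$ and $g$ vanish outside $\mathbb B$. Fix $x\in\mathbb B$, let $u=\pi(x)+\sigma\zeta$, and put $\psi=\sum_{j<\tau}P_\pi^jD_\pi$. Telescoping as in (3) gives

$$\mathbb E[S\mid x,\zeta]=(\tau+1)\rho+h(x)-PP_\pi^\tau h(x,u)+D(x,u)+P\psi(x,u).$$

By Lemma 2, $PP_\pi^\tau h(x,u)=\mu_\pi h+\mathrm{negl}$, and the truncation in $Y$ has negligible effect. Terms that do not depend on $\zeta$ cancel because $\mathbb E\zeta=0$.

By (5) and Taylor's formula, $(d_u/\sigma)\mathbb E[\zeta D(x,u)]$ is within $C\ell^{12}\sigma$ of $g(x)$. The $\chi^2$ divergence between the transitions under $u$ and $\pi(x)$ is at most $C\sigma^2$. So Cauchy–Schwarz gives

$$|P\psi(x,u)-P_\pi\psi(x)|\le C\sigma\sqrt{P_\pi\psi^2(x)}.$$

Therefore

$$|m-g|\le C\ell^{12}\sigma+C\sqrt{P_\pi\psi^2}\quad\text{on }\mathbb B.$$

By (5), $D_\pi(y)\le C\langle y\rangle^4\delta^2$ for all $y$. With Lemma 2(a), this gives $|m|\le1$. By invariance and Jensen's inequality,

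$$\mu_\pi P_\pi\psi^2\le\tau^2\|D_\pi\|^2\le C\ell^{16}\delta^2\mathcal E+\mathrm{negl}.$$

This proves the second claim. □

Define

$$r(n)=\min_k\big\{\Delta_k^2+\Lambda^{11}\sqrt{\kappa_k/n}\big\}.$$

**Lemma 5.** *Consider a round of an ideal run that starts in $\mathbb B$ and has $n\le2N$. Write $r=r(n)$. Except with negligible conditional probability, $\Lambda\sigma_1^2\le\Lambda\sigma_2^2\le\mathcal E+r$ and*

$$\mathcal E(\pi')\le\max\{(1-\Lambda^{-3})\mathcal E,\ 2\Lambda^2r\}. \tag{10}$$

*Proof.* By Lemma 2(a,b), each batch of probes can be coupled, up to negligible probability, with independent probes having $X\sim\mu_\pi$. We work with these. Put $\beta=\Lambda^{-4}(\mathcal E+r)$, and note that $r\ge\Lambda^{11}n^{-1/2}$. Define

$$G(v)=2\langle g,v\rangle-\|v\|^2,\qquad\Gamma(v)=2\langle g,v\rangle-3\|v\|^2.$$

Call the round *active* if $\mathcal E\ge\Lambda^2r$. Let $k_*$ attain the minimum defining $r$.

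**Step 1: an active round has a good candidate.** In an active round, $\Delta_{k_*}\le1$. So some $p\in\mathcal N_{k_*}$ satisfies $|p-\pi^*|\le\Delta:=\Delta_{k_*}+2/N$ on $\mathbb B$. Put $v_*=v_p$ and $\eta=1/(12\Lambda)$.

Convexity gives $g\cdot(\pi-\pi^*)\ge D_\pi$ on $\mathbb B$. Together with (6) and (9), this gives, pointwise on $\mathbb B$,

$$2g\cdot v_*-3|v_*|^2\ge2\eta D_\pi-2\eta\Delta\sqrt{2\Lambda D_\pi}-6\eta^2(\Lambda D_\pi+\Delta^2)\ge\eta D_\pi-\Delta^2/2.$$

Hence

$$\Gamma(v_*)\ge\mathcal E/(12\Lambda)-r. \tag{11}$$

**Step 2: concentration of the audit.** Condition on the states $X_a$, and fix $k$ and $j$. Write $\mathsf P=\mathsf P^{kj}$, which has rank $d\le\min\{d_k+1,n\}$. Its off-diagonal part $\mathsf P^\circ$ satisfies $\|\mathsf P^\circ\|_{\rm op}\le1$ and $\|\mathsf P^\circ\|_{\rm F}^2\le d$.

Write $(Y_{aj})_a=\mathbf m+\xi$, where $\mathbf m=(m_j(X_a))_a$. The coordinates of $\xi$ are independent, centered and bounded by $2\Lambda/\sigma_1$. Since $|m|\le1$,

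$$\big|\mathbf m^\top\mathsf P^\circ\mathbf m-|\mathsf P\mathbf m|^2\big|\le d,\qquad|\mathsf P^\circ\mathbf m|^2\le2|\mathsf P\mathbf m|^2+2d.$$

Apply Hoeffding's inequality and the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1). With probability at least $1-4e^{-y}$,

$$|2\xi^\top\mathsf P^\circ\mathbf m|\le\tfrac14|\mathsf P^\circ\mathbf m|^2+\frac{C\Lambda^2y}{\sigma_1^2},\qquad|\xi^\top\mathsf P^\circ\xi|\le\frac{C\Lambda^2}{\sigma_1^2}\big(\sqrt{dy}+y\big).$$

Take $y=L_k\ell^2$, so that the failure probabilities have negligible sum. We have $\Lambda^2/(n\sigma_1^2)=\Lambda^{10}n^{-1/2}$ and $d/n\le\sqrt{\kappa_k/n}$. Thus, for all $k$ simultaneously,

$$|T_k-H_k|\le\tfrac12H_k+t_k,\qquad H_k:=\frac1n\sum_j|\mathsf P^{kj}\mathbf m_j|^2. \tag{12}$$

**Step 3: the audit sets the right amplitude.** For the audit batch, Lemma 4 gives $\|m-g\|^2\le\beta$. By (12), Bernstein's inequality and (9),

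$$\widehat E\le\tfrac32\|m\|_n^2\le3\|m\|^2+C\ell^2/n\le13\Lambda(\mathcal E+r).$$

So $\sigma_2^2\le13\Lambda^{-7}(\mathcal E+r)$. This proves the amplitude claim. It also shows, through Lemma 4, that $\|m-g\|^2\le\beta$ for the second batch.

Suppose the round is active. The variational characterization of a projection and Bernstein's inequality give, for the audit batch,

$$H_{k_*}\ge2\langle m,v_*\rangle_n-\|v_*\|_n^2\ge2\langle m,v_*\rangle-2\|v_*\|^2-\frac{C\ell^2}n\ge\Gamma(v_*)-\beta-\frac{C\ell^2}n.$$

By (11) and (12), $\widehat E\ge H_{k_*}/2-2r\ge r$. Since $r\le1$, we obtain $\sigma_2^2\ge\delta^2r\ge\delta^2t_{k_*}$. Therefore

$$\mathrm{pen}_{k_*}\le\frac{\Lambda^{11}\kappa_{k_*}}{nt_{k_*}}=\sqrt{\kappa_{k_*}/n}\le r. \tag{13}$$

**Step 4: the selected direction.** Condition on the audit batch. Every candidate satisfies $|v_p|\le1$. So $2Y\cdot v_p(X)-2|v_p(X)|^2$ is bounded in magnitude by $4\Lambda|v_p(X)|/\sigma_2$.

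Apply Bernstein's inequality with exponent $(d_k+L_k)\ell^2$, and take a union bound over the nets. Each empirical mean is then within $\|v_p\|^2/2+\mathrm{pen}_k$ of its expectation. Also $2|\langle m-g,v_p\rangle|\le\|v_p\|^2/2+2\beta$. Hence

$$\Gamma(v_p)-2\beta-2\,\mathrm{pen}_k\le\mathrm{score}(k,p)\le G(v_p)+2\beta.$$

It follows that $G(\widehat v)\ge-2\beta$ in every round. In an active round, (11) and (13) give

$$G(\widehat v)\ge\frac{\mathcal E}{12\Lambda}-3r-4\beta\ge\frac{\mathcal E}{13\Lambda}.$$

**Step 5: descent.** Fix $x\in\mathbb B$. The point $u=\pi(x)-\widehat v(x)/\Lambda$ lies in the region of (6), so

$$D(x,u)\le D_\pi(x)-\frac{2g(x)\cdot\widehat v(x)-|\widehat v(x)|^2}{2\Lambda}.$$

The projection does not increase $D$. Indeed, if $|u-\pi_0(x)|>\delta$, then (6) gives $D(x,u)\ge\delta^2/(2\Lambda)\ge D_{\pi_0}(x)$, and $D(x,\cdot)$ is convex on the segment from $\pi_0(x)$ to $u$.

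Integrate over $\mu_\pi$ and apply Lemma 2(c):

$$\mathcal E(\pi')\le(1+\Lambda^{-3})\Big(\mathcal E-\frac{G(\widehat v)}{2\Lambda}\Big)+\mathrm{negl}.$$

The right side is at most $(1-\Lambda^{-3})\mathcal E$ in an active round, and at most $2\Lambda^2r$ otherwise. The negligible term is absorbed because $r\ge N^{-1/2}$. □

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Let $\mathfrak R=\min_k\{N\Delta_k^2+\sqrt{N\kappa_k}\}\ge1$.

**Step 1: the cost of an ideal run.** Start an ideal run from $|x|\le\ell^2$, and complete all rounds with $\nu_i\le N$. There are at most $C\Lambda^3\ell$ such rounds, and together they last between $N$ and $N^2$ steps.

By Lemma 2(a), the run stays in $\mathbb B$ except with negligible probability. The same lemma bounds the moments of $D$, so negligible events contribute negligibly to expectations.

The function $r(n)$ is nonincreasing, $nr(n)$ is nondecreasing, and $r(1)\ge1$. In particular, $r(\nu_i)\le(1+\Lambda^{-3})r(\nu_{i+1})$. Induction in (10) shows that the policy of round $i$ satisfies

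$$\mathcal E_i\le3\Lambda^2r(\nu_i).$$

By (6) and (9), a step in $\mathbb B$ has residual at most $\min\{1,\,2D_\pi(x)+\Lambda\sigma^2\}$. After the first $\tau$ steps of a round, Lemma 2(c) bounds the expectation of $D_\pi(x_t)\mathbf 1_{\mathbb B}(x_t)$ by $2\mathcal E_i$, up to negligible terms. Thus round $i$ has expected residual at most

$$C\tau\Lambda^2\nu_ir(\nu_i)\le C\tau\Lambda^2Nr(N)\le C\tau\Lambda^{13}\mathfrak R.$$

The whole run has expected residual at most $\Lambda^{17}\mathfrak R$.

**Step 2: a real call is part of an ideal run.** Condition on the history at the start of a call of `Improve` with an accurate table. Replace $\pi_0$ by $\pi^*$ outside $\mathcal G$. By Lemma 3(b), this defines an ideal run.

The audit and the choice of $p$ use $\pi$ only at sampled states, and the update of $\pi$ is pointwise. So, with common randomness, the real call and the ideal run coincide until the first exit from $\mathcal G$. Since $D\ge0$, the real call has conditional expected residual at most $\Lambda^{17}\mathfrak R$.

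**Step 3: the number of episodes.** Suppose the table is accurate and $\bar w\le\ell$. By Lemma 2(a), `Improve` then exits into $\mathbb B\setminus\mathcal G$. Each call of `Explore` from that set succeeds with conditional probability at least $\Lambda^{-25}$.

A stretch of $\lceil\ell^2\Lambda^{25}\rceil$ consecutive failures therefore has negligible probability. There are at most $Zm_0$ successes. Hence, except with negligible probability, the number of episodes is at most

$$J_1=\lceil\ell^2\Lambda^{25}\rceil(Zm_0+1)+1.$$

**Step 4: summation.** When $\bar w\le\ell$, Lemma 1 shows that `Recover` and `Explore` add at most $\Lambda^{15}$ to the residual of an episode. The general bound in Lemma 1 and Cauchy–Schwarz show that the exceptional events contribute negligibly. They also give $\mathbb E|h(x_N)|\le C\ell^{10}$. By (3),

$$\mathrm{Reg}_N\le J_1(\Lambda^{17}\mathfrak R+\Lambda^{15})+C\ell^{10}.$$

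This proves (4). □

### C.2 Proof of Theorem 2

In this subsection, constants may also depend on $s$ and $C_1$.

**Proof of (a).** Put $W(y)=\mathbb Eh(y+w)$ and $Q=c+W\circ f$. The function $Q$ is locally Lipschitz, and $\pi^*$ is locally bounded. So

$$D(x,\pi^*(x'))+D(x',\pi^*(x))\to0\quad\text{as }x'\to x.$$

By (2), $\pi^*$ is continuous.

In both classes, $\Psi=\nabla_uc+(\partial_uf)^\top\nabla W(f)$ has polynomially growing $C^s$ norms. At $(x,\pi^*(x))$ we have $\Psi=0$ and $\partial_u\Psi\succeq2I/C_0$. The implicit function theorem gives

$$\partial_x\pi^*=-(\partial_u\Psi)^{-1}\partial_x\Psi.$$

Repeated differentiation shows that $\pi^*$ also has polynomially growing $C^s$ norms.

Jackson's theorem (Timan, 1963) states that a $C^s$ function on the unit cube is within $Ck^{-s}$ times its $C^s$ norm of a polynomial of degree $k$. Rescaling gives $\Delta_k\le\ell^Ck^{-s}$, while $d_k\le Ck^{d_x}$. Take $k=\lceil N^{1/(4s+d_x)}\rceil$ in (4). □

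Both lower bounds use the systems

$$f(x,u)=F(x,u)e_1,\qquad F(x,u)=\varepsilon\,b(x)\chi(u^{(1)}),\qquad c=|x-e_1|^2+|u|^2, \tag{14}$$

with $\Sigma=I$ and $x_0=0$. Here $u^{(1)}$ is the first input coordinate, and $b$ is continuous with $|b|\le1$. The function $\chi$ is smooth, $|\chi'|\le1$, and $\chi(y)=y$ for $|y|\le3\varepsilon$. We require either that $\chi(y)\equiv y$, or that $|\chi|\le2$ and $\varepsilon|\chi''|\le1/4$.

**Lemma 6.** *For small $\varepsilon$, system (14) satisfies Assumptions 1(c) and 2, and $\pi^*(x)=(1+O(\varepsilon^2))\,\varepsilon b(x)e_1$. Every controller satisfies*

$$\mathrm{Reg}_N\ge\tfrac14\,\mathbb E\sum_{t<N}|u_t-\pi^*(x_t)|^2-C. \tag{15}$$

*Proof.* For a continuous $\phi$ with $\|\phi\|_\infty\le1/2$, define

$$\Phi_\phi(y)=y^2-2y+\mathbb E\phi(ye_1+w)-\mathbb E\phi(w),\qquad\mathcal T\phi(x)=\min_u\{|u|^2+\Phi_\phi(F(x,u))\}.$$

The first two derivatives of $y\mapsto\mathbb E\phi(ye_1+w)$ are bounded by $\|\phi\|_\infty$. So $\Phi_\phi(y)\ge-3|y|$ and $\Phi_\phi''\ge1$.

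Comparison with $u=0$ shows that every minimizer has $|u|\le3\varepsilon$, and hence $|F|\le3\varepsilon^2$. It follows that $\|\mathcal T\phi\|_\infty\le9\varepsilon^2$ and that $\mathcal T$ contracts by the factor $3\varepsilon^2$. Let $\phi$ be its fixed point.

With $h=|x-e_1|^2+\phi$ and $\rho=1+d_x+\mathbb E\phi(w)$, we obtain

$$D(x,u)=|u|^2+\Phi_\phi(F(x,u))-\phi(x).$$

This has minimum zero in $u$, and $\partial_u^2D\succeq I$. The first-order condition is $2\pi^*=-\Phi_\phi'(F)\,\varepsilon be_1$, where $-\Phi_\phi'(F)=2+O(\varepsilon^2)$. Both $\pi^*$ and the zero policy keep $|f|\le1$, so both are stable.

Finally, $\mathbb Eh(x_N)\le C+2\varepsilon^2\mathbb E|u_{N-1}|^2$. Together with (3) and $D\ge|u-\pi^*|^2/2$, this gives (15). If the expected cost is infinite, (15) is trivial. □

Fix a smooth $\chi_0$ with bounded derivatives, $|\chi_0|\le2$, $|\chi_0'|\le1$, and $\chi_0(y)=y$ on $[-1,1]$. Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to $1$ on the concentric cube of half the side.

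For a partition of the unit cube into cubes of side $a$, let $\psi_i$ be the rescaled bumps and $I_i$ their plateaus. For a sign vector $\omega$, put $b_\omega=\sum_i\omega_i\psi_i$.

**Proof of (b).** We use Assouad's method. Take

$$a=1/\lceil N^{1/(4s+d_x)}\rceil,\qquad\varepsilon=c_1a^s,\qquad b=b_\omega,$$

with $c_1$ small. Use $\chi(y)=y$ for $\mathcal S_s^{\rm aff}$, and $\chi(y)=a\chi_0(y/a)$ for $\mathcal S_s^{\rm gen}$. In the first case $\varepsilon b_\omega$ has $C^s$ norm $O(c_1)$. In the second case $F$ has $C^{s+1}$ norm $O(c_1)$. So all these systems belong to the relevant class.

Let $\bar R$ be the average over $\omega$ of $\mathbb E_\omega\sum_t|u_t-\pi^*(x_t)|^2$. By (15), it suffices to show $\bar R=\Omega(N\varepsilon^2)$. We may assume $\bar R\le N\varepsilon^2$. Then the average of $\mathbb E_\omega\sum_t|u_t|^2$ is at most $20N\varepsilon^2$.

Flipping $\omega_i$ changes the law of the trajectory by Kullback–Leibler divergence at most $2\varepsilon^2\,\mathbb E_\omega\sum_t\psi_i(x_t)^2|u_t|^2$. The average over $(\omega,i)$ is at most

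$$40N\varepsilon^4a^{d_x}\le40c_1^4.$$

By Pinsker's inequality, the average total variation distance is at most $1/2$.

Let $p_t(x)$ be the probability that the controller chooses $u_t^{(1)}\le0$, given the history through $u_{t-1}$ and given $x_t=x$. Let $\Theta_i\in[0,1]$ be the average of $p_t(x)$ over $1\le t<N$ and $x\in I_i$. This is a function of the trajectory that does not involve $\omega$.

The wrong-sign frequency on $I_i$ is $\Theta_i$ if $\omega_i=1$, and $1-\Theta_i$ otherwise. By the total variation bound, its expectation, averaged over $(\omega,i)$, is at least $1/4$.

A wrong sign on a plateau contributes at least $\varepsilon^2/4$ to $|u_t-\pi^*(x_t)|^2$. The plateaus have total volume $2^{-d_x}$. If $|u_{t-1}|\le1/\varepsilon$, the conditional density of $x_t$ is bounded below on the unit cube. The average expected number of other times is at most $20N\varepsilon^4$. Hence

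$$\bar R\ge C^{-1}\varepsilon^2\big[(N-1)/4-20N\varepsilon^4\big]=\Omega\big(N^{(2s+d_x)/(4s+d_x)}\big).\qquad\square$$

### C.3 Proof of Theorem 3

**Step 1: construction.** Put $R'=16(R+C)$, with $C$ from (15), and let

$$\varepsilon^2=L/(2R')\le N^{-3/8},\qquad a=1/\lfloor1/\varepsilon\rfloor.$$

Use (14) with $\chi=\chi_0$. Let the bumps depend only on the last $d_x-1$ state coordinates, denoted $\bar x$. Since $\varepsilon\le a$, Assumption 1 holds uniformly in $N$.

Write $\omega(\bar x)$ for the sign of the cube containing $\bar x$, with value zero outside the unit cube. There are sign vectors $\omega^1,\dots,\omega^J$ such that

$$|\mathbb E\,\omega^j(\bar x)\omega^{j'}(\bar x)|\le1/N\quad\text{for }j\ne j',\qquad\bar x\sim\mathcal N(0,I). \tag{16}$$

Indeed, for random signs, Hoeffding's inequality bounds the failure probability of one pair by

$$2\exp\big(-1/(2N^2a^{d_x-1})\big)\le2\exp(-N^{1/4}/C),$$

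and a union bound applies.

Let $f_0=0$, and let $f_j$ use $b=b_{\omega^j}$. With $\Pi_j=\mathbb R\,b_{\omega^j}e_1$, Lemma 6 gives $N\Delta_j^2\le CN\varepsilon^6\le1$. This proves (a).

**Step 2: the mixture is close to $f_0$.** Work under $f_0$. Define

$$s_t=\varepsilon\,\chi_0(u_t^{(1)})\sum_i\psi_i(\bar x_t)\cdot\mathbf 1\Big\{\sum_{t'\le t}|u_{t'}|^2\le R'\Big\},$$

$$Z_{j,t}=\prod_{t'<t}\exp\big(\omega^j(\bar x_{t'})\,s_{t'}\,x_{t'+1}^{(1)}-s_{t'}^2/2\big),\qquad\bar Z_t=\frac1J\sum_jZ_{j,t}.$$

We have $s_t^2\le4\varepsilon^2$ and $\sum_ts_t^2\le L/2$. Thus $\mathbb E\bar Z_t=1$ and $\mathbb EZ_{j,t}^2\le e^{L/2}$. Given the history through $u_t$, the conditional mean of $\bar Z_{t+1}^2$ is

$$\bar Z_t^2\cosh(s_t^2)+\Big(\frac1J\sum_jZ_{j,t}\,\omega^j(\bar x_t)\Big)^2\sinh(s_t^2).$$

Here $s_0=0$ and $\sinh(s_t^2)\le5\varepsilon^2$. For $t\ge1$, $\bar x_t$ is standard Gaussian and independent of $x_t^{(1)}$ and the earlier history, which determine all $Z_{j,t}$. By (16), the average of the squared sum over $\bar x_t$ is at most $\bar Z_t^2/N+J^{-2}\sum_jZ_{j,t}^2$.

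So $y_t=\mathbb E[\bar Z_t^2/\prod_{t'<t}\cosh(s_{t'}^2)]$ satisfies

$$y_{t+1}\le(1+5\varepsilon^2/N)\,y_t+5\varepsilon^2e^{-L/2}.$$

Hence $y_N\le1+o(1)$. Also $\prod_t\cosh(s_t^2)\le e^{\varepsilon^2L}=1+o(1)$. Therefore $\mathbb E(\bar Z_N-1)^2\to0$.

**Step 3: conclusion.** Let $\mathcal A$ be the event that $\sum_t|u_t|^2\le R'$ and that at least $c_2N$ of the $\bar x_t$ lie on plateaus, where $c_2>0$ is a small constant. If the regret on $f_0$ is at most $R$, then (15), Markov's inequality and the law of large numbers give $\mathbb P_0(\mathcal A)\ge2/3$.

On $\mathcal A$, $Z_{j,N}$ is the likelihood ratio of $f_j$ to $f_0$. By Step 2, $\mathbb P_j(\mathcal A)\ge1/2$ for some $j$. For that system, on $\mathcal A$,

$$\sum_t|u_t-\pi^*(x_t)|^2\ge c_2N\varepsilon^2/8-R'.$$

Since $N\varepsilon^2/R'=\Omega(N^{\alpha/3})$, (15) gives regret $\Omega(N\varepsilon^2)=\Omega(LN/R)$. □

## D SYSTEM SPECIALIZATIONS

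Throughout this appendix, `ASC` uses the polynomial sieve, and $C_0$ is large enough for the system considered.

### D.1 Linear quadratic systems

Let $f=Ax+Bu$ with $(A,B)$ stabilizable, and let $c=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Let $P_*$ solve the algebraic Riccati equation, and let $K_*$ be the optimal gain. With $h=x^\top P_*x$,

$$D(x,u)=(u-K_*x)^\top(R+B^\top P_*B)(u-K_*x).$$

The optimal closed loop contracts in the $P_*$-norm, so both assumptions hold. Since $\Delta_1=0$, the regret is $\widetilde O(\sqrt N)$. This is the minimax order (Simchowitz & Foster, 2020).

### D.2 Contractible nonlinear systems and Fourier dynamics

Suppose Assumption 1(a,b) holds and $\partial_u^2f$ is bounded. Suppose also that, for some $K$ and $q<1$, the map $x\mapsto f(x,Kx+v)$ is $q$-Lipschitz for every $v$. Let

$$c(x,u)=c_0(x)+\lambda_0|u-Kx|^2,$$

where $c_0\ge0$ is Lipschitz. We claim that Assumptions 1(c) and 2 hold when $\lambda_0$ is large.

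In the variable $v=u-Kx$, discounted value iteration preserves the Lipschitz constant $\mathrm{Lip}(c_0)/(1-q)$. Its minimizers satisfy $|v|=O(1/\lambda_0)$. Let the discount factor tend to one and apply the Arzelà–Ascoli theorem. This gives a solution $(\rho,h)$ of the Bellman equation with the same Lipschitz constant.

The first two derivatives of $W(y)=\mathbb Eh(y+w)$ are then bounded independently of $\lambda_0$. So $\partial_u^2D\succeq\lambda_0I$ for large $\lambda_0$. Both $Kx$ and $\pi^*(x)=Kx+O(1/\lambda_0)$ are stable, which proves the claim.

This family includes the scalar Fourier dynamics of Anonymous (2026), here with a quadratic input penalty:

$$f(x,u)=ax+bu+g_0(x),\qquad g_0(x)=\sum_{j\ge1}\alpha_j\sin(jx),\qquad|a+bK|+\mathrm{Lip}(g_0)<1.$$

Suppose the $\alpha_j$ decay exponentially. Then $g_0$ and $W'$ are holomorphic and bounded on a horizontal strip. Apply the holomorphic implicit function theorem to

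$$2\lambda_0v+bW'\big((a+bK)x+g_0(x)+bv\big)=0.$$

It extends $\pi^*-Kx$ to a bounded holomorphic function on a strip of fixed width. Bernstein's approximation theorem gives $\Delta_k\le\ell^Ce^{-k/(C\ell^3)}$.

Taking $k=\lceil\ell^5\rceil$ in (4) yields regret $\widetilde O(\sqrt N)$. The controller is told neither $a$, nor the decay rate, nor that the nonlinearity is periodic.

### D.3 The finite-horizon benchmark

Suppose $c(x,u)\ge|x|^2/C_0-C_0$. For any controller with finite expected cost, put

$$a_t=t\rho-\mathbb E\sum_{j<t}c(x_j,u_j).$$

For $t<N$, identity (3) and coercivity give, with some $C\ge1$,

$$a_t\le C+C\,\mathbb Ec(x_t,u_t)=C+C(\rho+a_t-a_{t+1}).$$

Hence $a_{t+1}\le(1-1/C)a_t+1+\rho$, and $a_N$ is bounded above by a constant. The optimal $N$-step cost is therefore at least $N\rho-C$. So Theorem 1 also holds against the optimal finite-horizon controller with zero terminal cost.
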